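\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Concurrent Repairs and the Complexity of Recovery After Disruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery model of Gehlot, Sundaram and Ukkusuri, in which an entity repairs one component per time-step while the others deteriorate, and ask how many repairs must be in progress at once. Let $\rho$ be the largest ratio of a component's repair rate to its deterioration rate. We prove that some optimal sequence never has more than $\lceil\rho\rceil$ repairs in progress, for arbitrary rates, precedence constraints and time constraints, and that this bound is sharp for every $\rho$. Without precedence constraints, allowing only $k\le\lceil\rho\rceil$ repairs in progress retains exactly a fraction $k/\lceil\rho\rceil$ of the optimal reward in the worst case. We then determine the complexity of the problem for rational data encoded in binary. It is NP-complete under any fixed bound $\rho\le m$ with $m\ge1$, although optimal sequences can need exponentially many switches. In general it is $\Sigma_2^p$-complete, and so it is not in NP unless NP equals coNP. This holds even for deciding whether all of $N$ nearly identical components can be repaired, with no precedence or time constraints. With precedence constraints and all ratios between $1$ and $N-1$, no $N^{-c}$-optimal policy with fixed $c<1/2$ can be evaluated in polynomial time, even with an NP oracle, unless the polynomial hierarchy collapses.
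\end{abstract}

\section{Introduction}
After a disaster or an attack, damaged components keep losing health until they are attended to. An entity with limited resources can finish each repair before it begins the next. It can also leave repairs unfinished and move between them, so that several components stay away from failure. We study how much of this concurrency is needed, what it gains, and how it affects the difficulty of planning.

We use the model of Gehlot, Sundaram and Ukkusuri \cite{gsu,gsu_tac}. It has $N$ components, each with its own repair and deterioration rates, and the reward is the number of components restored to full health. Two regimes have been analyzed. If no repair rate exceeds the corresponding deterioration rate, it is optimal never to leave a repair unfinished, that is, never to \emph{jump}. This was proved in \cite{gsu_tac} and extended to precedence and time constraints in \cite{gsu}. If every repair rate is more than $N-1$ times the corresponding deterioration rate, and a further condition on the rates holds, the policies of \cite{gsu_tac,gsu} instead move among many unfinished repairs. The multi-agency study \cite{gsu_multi} treats the same two regimes. The paper \cite{gsu} also proves that the general problem is NP-hard, without placing it in a complexity class, and leaves near-optimal policies between the two regimes as an open problem.

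Scheduling of deteriorating jobs \cite{gordon} has similar dynamics, but jobs there need no attention in order to survive. Real-time scheduling is closer to our purposes, because keeping a component alive is a recurring task. We borrow three ideas from that area: the description of feasibility by demand over intervals \cite{horn,bmr}, the use of integer programming in fixed dimension to check such conditions \cite{brh}, and the link to simultaneous Diophantine approximation \cite{lagarias}. Eisenbrand and Rothvo\ss{} \cite{er} used this link to prove that feasibility of synchronous periodic tasks on one processor is coNP-hard (see also \cite{ey}). Ekberg and Baruah \cite{eb} showed that partitioning recurrent tasks among several processors can be $\Sigma_2^p$-complete. In those problems the tasks recur forever. Here there is one entity, and it can end a recurring demand by completing a repair.

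\subsection*{Our contributions}
Let $\rho$ be the largest ratio of repair rate to deterioration rate. First, we prove that $\lceil\rho\rceil$ repairs in progress always suffice for optimality and are sometimes necessary (Theorem~\ref{thm:width} and Example~\ref{ex:sharp}). The case $\rho\le1$ is the non-jumping theorem of \cite{gsu_tac,gsu}. Second, we find the exact worst-case cost of allowing fewer repairs in progress when there are no precedence constraints (Theorem~\ref{thm:price}). With precedence constraints this cost is unbounded. Third, we use the first result to show that the problem is in NP when $\rho$ is bounded by a constant (Theorem~\ref{thm:upper}). Finally, we prove that the general problem, with data in binary, is $\Sigma_2^p$-complete (Theorem~\ref{thm:hard}). The hard instances have no precedence or time constraints, and they lie in the regime left open in \cite{gsu}. Adding precedence constraints gives a hardness result for near-optimal policies in that regime (Corollary~\ref{cor:policy}).

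Section~\ref{sec:problem} states the problem. Section~\ref{sec:bounded} gives the results that depend on $\rho$, and Section~\ref{sec:middle} treats the intermediate regime. The main reduction is in the appendix.

\section{Problem Statement}\label{sec:problem}
The components, or \emph{nodes}, form a set $\mathcal V=\{1,\ldots,N\}$. Node $j$ has an initial health $v_0^j\in(0,1)$ and rates $\Delta_{inc}^j,\Delta_{dec}^j\in(0,1)$. At each time-step $t=0,1,\ldots$ the entity targets one node $u_t$. If $0<v_t^j<1$, then
\[
v_{t+1}^j=\begin{cases}\min(1,v_t^j+\Delta_{inc}^j)&\text{if }u_t=j,\\ \max(0,v_t^j-\Delta_{dec}^j)&\text{if }u_t\ne j.\end{cases}
\]
The values $1$ and $0$ are absorbing. A node that reaches them is \emph{repaired} or has \emph{failed}, respectively.

Precedence constraints are given by a directed acyclic graph $(\mathcal V,\mathcal E)$, and the last available time-step is $T\in\mathbb N\cup\{\infty\}$. A finite sequence $u_0,\ldots,u_{L-1}$ is \emph{feasible} if $L\le T+1$ and $v_t^i=1$ whenever $(i,u_t)\in\mathcal E$. Its \emph{reward} is the number of nodes that it repairs, and $J^*$ is the largest reward of a feasible sequence. Allowing a sequence to stop early does not affect $J^*$.

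\begin{problem}[Recovery]\label{prob:main}
Given the above data, with all numbers rational and encoded in binary, and an integer $z$, decide whether $J^*\ge z$.
\end{problem}

As in \cite{gsu}, a sequence \emph{jumps} at $t$ if $u_{t-1}=j\neq u_t$ and $v_t^j<1$. A policy is \emph{$\alpha$-optimal} if it always earns at least $\alpha J^*$. We measure concurrency as follows.

\begin{definition}
Node $j$ is \textbf{open} at time-step $t$ if $0<v_t^j<1$ and $u_s=j$ for some $s\le t$. The \textbf{width} of a sequence is the largest number of nodes that are open at one time-step.
\end{definition}

Non-jumping sequences have width at most one. If node $j$ is first targeted at time-step $r_j$ and first has health $1$ at time $C_j$, then it is open exactly during its \emph{window} $[r_j,C_j)$.

Let $\rho_j=\Delta_{inc}^j/\Delta_{dec}^j$ and $\rho=\max_j\rho_j$. We rescale health by setting
\[
h_j=\frac1{\Delta_{inc}^j+\Delta_{dec}^j},\qquad \lambda_j=\frac1{1+\rho_j},\qquad y_j=h_jv_0^j .
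\]
The \emph{load} $\lambda_j$ is the fraction of time needed to hold the health of $j$ steady. Any numbers with $0<\lambda_j<1$, $0<y_j<h_j$ and $h_j\ge1$ define a valid node, through
\begin{equation}\label{eq:back}
v_0^j=\frac{y_j}{h_j},\qquad \Delta_{dec}^j=\frac{\lambda_j}{h_j},\qquad \Delta_{inc}^j=\frac{1-\lambda_j}{h_j}.
\end{equation}
Let $w_j(t)$ count the time-steps $s<t$ with $u_s=j$, and put
\[
Y_j(t)=y_j+w_j(t)-\lambda_jt .
\]
Then $h_jv_t^j=Y_j(t)$ until $Y_j$ first leaves $(0,h_j)$. Consequently the condition
\begin{equation}\label{eq:repair}
Y_j(t)>0\ \text{ for all }t\le C,\qquad Y_j(C)\ge h_j
\end{equation}
holds for $C=C_j$ if $j$ is repaired. Conversely, if \eqref{eq:repair} holds for some $C$, then $j$ is repaired at or before time $C$.

\section{Control Sequences for $\Delta_{\MakeLowercase{inc}}^{\MakeLowercase{j}}\le\rho\,\Delta_{\MakeLowercase{dec}}^{\MakeLowercase{j}}$}\label{sec:bounded}

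\subsection{Optimality of sequences of width $\lceil\rho\rceil$}
Suppose that we delete one time-step from each of $k$ open nodes. Each of them loses one step of repair and is spared $k-1$ steps of deterioration, which is no loss if $\rho_j\le k-1$. The following lemma shows that the steps can be chosen so that no node fails in the meantime.

\begin{lemma}\label{lem:delete}
Let sequence $A$ repair node $j$ at time $C_j$. Obtain $B$ by deleting a set $\mathcal D$ of time-steps from $A$, and write $t'=t-|\mathcal D\cap[0,t)|$. Then $B$ repairs $j$ by time $C_j'$ in each of the following cases.
\begin{enumerate}
\item[(a)] No time-step in $\mathcal D\cap[0,C_j)$ targets $j$.
\item[(b)] We have $|\mathcal D|\ge\rho_j+1$ and $\mathcal D\subseteq[0,\bar t\,]$ for some $\bar t<C_j$. Exactly one time-step $s\in\mathcal D$ targets $j$, and it is the last time-step in $[0,\bar t\,]$ that does so.
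\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Every time in $[0,C_j']$ equals $t'$ for some $t\le C_j$, and
\begin{multline*}
Y_j^B(t')-Y_j^A(t)=\lambda_j|\mathcal D\cap[0,t)|\\-|\{r\in\mathcal D: r<t,\ u_r=j\}|.
\end{multline*}
In case (a) this difference is nonnegative for all $t\le C_j$, so $B$ satisfies \eqref{eq:repair} with $C=C_j'$.

In case (b) it is nonnegative for $t\le s$. For $t>\bar t$, and in particular for $t=C_j$, it equals $\lambda_j|\mathcal D|-1\ge0$. For $s<t\le\bar t$, sequence $B$ does not target $j$ during $[t',(\bar t+1)')$, and hence
\[
Y_j^B(t')\ge Y_j^B((\bar t+1)')\ge Y_j^A(\bar t+1)>0 .
\]
So \eqref{eq:repair} again holds with $C=C_j'$.
\end{IEEEproof}

\begin{theorem}\label{thm:width}
Consider arbitrary rates, precedence constraints and $T\in\mathbb N\cup\{\infty\}$. Let $\mathcal S$ be the set of nodes repaired by some feasible sequence, and let $A$ be a shortest feasible sequence that repairs all of $\mathcal S$. Then every nonempty set $\mathcal P$ of nodes that are simultaneously open in $A$ contains a node $j$ with $\rho_j>|\mathcal P|-1$. In particular, some optimal sequence has width at most $\lceil\rho\rceil$.
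\end{theorem}

\begin{IEEEproof}
The set $\mathcal S$ contains all in-neighbors of its members. Suppose that a deletion leaves only time-steps that target $\mathcal S$, and that each $i\in\mathcal S$ is then repaired by time $C_i'$. The new sequence is feasible, because a retained time-step $t$ with $(i,u_t)\in\mathcal E$ satisfies $t\ge C_i$ and thus $t'\ge C_i'$.

By this observation, Lemma~\ref{lem:delete}(a) and the minimality of $A$, every time-step of $A$ targets a node of $\mathcal S$ within its window.

Now suppose that all nodes of $\mathcal P$ are open at time-step $\bar t$ and satisfy $\rho_j\le|\mathcal P|-1$. For each $j\in\mathcal P$, delete the last time-step in $[0,\bar t\,]$ that targets $j$. This removes $|\mathcal P|$ time-steps. Lemma~\ref{lem:delete}(b) applies to the nodes of $\mathcal P$, and Lemma~\ref{lem:delete}(a) applies to the other nodes of $\mathcal S$. We obtain a shorter feasible sequence that repairs $\mathcal S$, a contradiction. Hence $|\mathcal P|<\rho+1$ for every set of simultaneously open nodes, which means $|\mathcal P|\le\lceil\rho\rceil$.
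\end{IEEEproof}

If $\rho\le1$, the windows of $A$ are disjoint and $A$ does not jump. This recovers \cite[Theorem 1]{gsu}.

\subsection{Near-optimality of narrower sequences}

\begin{theorem}\label{thm:price}
Suppose $\mathcal E=\emptyset$, and let $k$ be an integer with $1\le k\le\lceil\rho\rceil$. For any rates and any $T$, some feasible sequence of width at most $k$ has reward at least $kJ^*/\lceil\rho\rceil$. For $k=1$ it can be chosen non-jumping.
\end{theorem}

\begin{IEEEproof}
Take the optimal sequence from Theorem~\ref{thm:width}. No time-step lies in more than $\lceil\rho\rceil$ windows. Coloring the windows greedily in order of their left ends therefore splits them into $\lceil\rho\rceil$ classes, each consisting of disjoint windows. Keep the nodes in the $k$ largest classes and delete all time-steps that target other nodes.

By Lemma~\ref{lem:delete}(a), each kept node $j$ is still repaired, and it is targeted or open only within $[r_j',C_j')$. These intervals remain disjoint within each class, so the width is at most $k$. If $k=1$, every time-step of $[r_j',C_j')$ targets $j$, so there is no jump.
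\end{IEEEproof}

To show that these results are sharp, and again in Section~\ref{sec:middle}, we use nodes that are easy to repair. Given integers $M,\Theta\ge1$ and a ratio $\bar\rho\ge1$, a batch of $M$ \emph{followers} consists of nodes with $\Delta_{dec}^j=\delta$, $\Delta_{inc}^j=\bar\rho\delta$ and $v_0^j=1-\delta$, where $\delta=3^{-M}/(\bar\rho\Theta)$. A follower first targeted at a time $t\in[1,3^{M-1}\Theta]$ has health $1-(1+t)\delta>0$ and needs at most $2t$ time-steps. An entity that turns to the batch at a time in $[1,\Theta]$ can therefore repair all of it.

\begin{example}\label{ex:sharp}
Fix $\rho>1$ and put $m=\lceil\rho\rceil$, $d=1/(2m(1+\rho))$ and $T=\infty$. Take $m$ nodes with $\Delta_{dec}^j=d$, $\Delta_{inc}^j=\rho d$ and $v_0^j=md$. Targeting them cyclically repairs them all, since each is alive at its first turn and gains $(\rho-m+1)d>0$ per round. Under any sequence, all health values at time $m-1$ lie in $(0,1/2]$, and a node that is not targeted by time-step $m-1$ fails. So every node that is ever repaired is open at time-step $m-1$, and a sequence of width $k$ has reward at most $k$. Thus the bounds in Theorems~\ref{thm:width} and~\ref{thm:price} are both attained.

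Now add $M$ followers of ratio $\rho$, each having all $m$ nodes as in-neighbors, with $\Theta$ equal to the length of the cyclic sequence. Then $J^*=m+M$, while every sequence of width below $m$ has reward below $m$. So Theorem~\ref{thm:price} has no analogue under precedence constraints for $k<\lceil\rho\rceil$.
\end{example}

\subsection{Certifying a reward}
A non-jumping sequence is described by an ordering of nodes. As soon as $\rho>1$, listing the jumps of an optimal sequence may take exponential space.

\begin{example}
Take $T=\infty$ and two nodes with $v_0^j=0.2$, $\Delta_{dec}^j=0.1$ and $\Delta_{inc}^j=0.1+\zeta$, where $0<\zeta<0.1$. Alternating between them repairs both. In any sequence that repairs both, their health values sum to $0.4+\zeta t\le0.5$ for $t\le1/(10\zeta)$. During this period neither node survives five consecutive time-steps of neglect. So every optimal sequence has at least $\lfloor1/(50\zeta)\rfloor$ jumps.
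\end{example}

We therefore describe a sequence by its windows only.

\begin{definition}
A \textbf{plan} consists of a set $\mathcal S\subseteq\mathcal V$ and integers $0\le r_j<C_j\le T+1$ for $j\in\mathcal S$, such that $i\in\mathcal S$ and $C_i\le r_j$ whenever $j\in\mathcal S$ and $(i,j)\in\mathcal E$. The \textbf{demand} of $j\in\mathcal S$ is
\[
D_j(t)=\begin{cases}\max(0,\lfloor\lambda_jt-y_j\rfloor+1)&\text{if }t<C_j,\\ \lceil h_j+\lambda_jC_j-y_j\rceil&\text{if }t\ge C_j.\end{cases}
\]
The plan is \textbf{valid} if, for all integers $0\le s\le t$,
\begin{equation}\label{eq:hall}
\sum_{j\in\mathcal S:\ r_j\ge s}D_j(t)\le t-s .
\end{equation}
\end{definition}

Each $D_j$ is nondecreasing, because $h_j>y_j>0$. Condition \eqref{eq:hall} is the classical demand condition \cite{horn,bmr} for the present model.

\begin{lemma}\label{lem:plan}
The nodes repaired by a feasible sequence, with their windows, form a valid plan. Conversely, for every valid plan some feasible sequence repairs all of $\mathcal S$.
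\end{lemma}

\begin{IEEEproof}
Condition \eqref{eq:repair} with $C=C_j$ is equivalent to $w_j(t)\ge D_j(t)$ for all $t$. If $r_j\ge s$, the time-steps counted by $w_j(t)$ lie in $[s,t)$. This proves the first claim.

For the converse, create unit jobs $(j,l)$ for $j\in\mathcal S$ and $1\le l\le D_j(C_j)$. Job $(j,l)$ may use the time-steps in $[r_j,t_{jl})$, where $t_{jl}=\min\{t:D_j(t)\ge l\}$. This interval is nonempty, since \eqref{eq:hall} with $s=t=r_j$ gives $D_j(r_j)=0$. The left side of \eqref{eq:hall} counts the jobs whose intervals lie within $[s,t)$. A union of intervals splits into disjoint maximal intervals, so Hall's condition holds and the jobs can be assigned distinct time-steps.

Target $j$ at the time-steps assigned to its jobs. At unused time-steps before $\max_jC_j$, target any node without in-neighbors. Then $w_j(t)\ge D_j(t)$, so each $j\in\mathcal S$ is repaired by time $C_j$. The sequence is feasible because $C_i\le r_j$ for $(i,j)\in\mathcal E$.
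\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Problem~\ref{prob:main} is in $\Sigma_2^p$. For each fixed integer $m\ge1$, it is NP-complete on the instances with $\rho\le m$, and also on the instances in which the ratios $\rho_j$ take at most $m$ distinct values.
\end{theorem}

\begin{IEEEproof}
Let $\Omega$ be the product of all denominators in the input. Every health value is a multiple of $1/\Omega$. A shortest feasible sequence that repairs a given set never revisits a state, so
\begin{equation}\label{eq:length}
\text{its length is less than }(\Omega+1)^N .
\end{equation}
By Lemma~\ref{lem:plan}, $J^*\ge z$ if and only if there is a plan of polynomial size with $|\mathcal S|\ge z$ that satisfies \eqref{eq:hall} for all $s\le t\le\max_jC_j$. This proves membership in $\Sigma_2^p$.

In both restricted cases we may also require that the nodes whose windows contain any one time-step have at most $m$ distinct loads. In the first case this follows from Theorem~\ref{thm:width}. We show that the validity of such a plan can be tested in polynomial time.

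First check that $D_j(r_j)=0$ for all $j$. It then suffices to test \eqref{eq:hall} when $s$ is one of the $r_j$. Fix such an $s$, and cut the range of $t$ at the points $r_j$, $C_j$ and $\lceil y_j/\lambda_j\rceil$ into $O(N)$ pieces. On each piece, $D_j$ is either constant or equal to $\lfloor\lambda_jt-y_j\rfloor+1$. The second form is needed only if the window of $j$ contains the piece, so it involves at most $m$ distinct loads.

For each such load $\lambda$, introduce an integer variable $n_\lambda$ standing for $\lfloor\lambda t\rfloor$. The fractional parts of the $y_j$ cut $[0,1)$ into at most $N+1$ half-open cells. Once we prescribe the cell that contains $\lambda t-n_\lambda$, each difference $\lfloor\lambda t-y_j\rfloor-n_\lambda$ is a known constant. So \eqref{eq:hall} is violated on the piece if and only if one of at most $(N+1)^m$ systems of linear inequalities in at most $m+1$ integer variables has a solution. With a fixed number of variables this is decidable in polynomial time \cite{lenstra}.

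NP-hardness follows from \cite[Theorem 2]{gsu}, whose reduction produces instances with $\rho_j=1$ for all $j$.
\end{IEEEproof}

\section{Control Sequences for $\Delta_{\MakeLowercase{dec}}^{\MakeLowercase{j}}<\Delta_{\MakeLowercase{inc}}^{\MakeLowercase{j}}<(N-1)\Delta_{\MakeLowercase{dec}}^{\MakeLowercase{j}}$}\label{sec:middle}

\subsection{Optimal sequencing}
Suppose $\mathcal E=\emptyset$ and $T=\infty$. If $\rho_j>N-1$ for all $j$, then all nodes can be repaired exactly when they have an ordering $i_1,\ldots,i_N$ with $v_0^{i_l}>(l-1)\Delta_{dec}^{i_l}$ for all $l$ (compare \cite{gsu_tac}). Indeed, the order of first visits must have this property, and cycling through such an ordering succeeds. The question is therefore settled by sorting. Our next result concerns ratios slightly below this threshold.

\begin{theorem}\label{thm:hard}
Problem~\ref{prob:main} is $\Sigma_2^p$-complete. For each fixed $c\in(0,1)$, this remains true when $z=N$, $\mathcal E=\emptyset$, $T=\infty$, and both of the following hold.
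\begin{enumerate}
\item[(i)] $\max(1,N-N^c)<\rho_j<N-1$ for all $j$.
\item[(ii)] The initial health values of any two nodes agree within a factor $1+2^{-N}$, and so do their repair rates and their deterioration rates.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Unless $\mathrm{NP}=\mathrm{coNP}$, it follows that Problem~\ref{prob:main} cannot be translated in polynomial time into the feasibility of a mixed-integer linear program. By Theorem~\ref{thm:upper}, such a translation does exist when the nodes are exactly identical.

\subsection{Near-optimal policies}
A feedback policy only has to produce one action at a time, which might be easier than computing $J^*$. With precedence constraints, however, even the first action is hard to choose.

\begin{corollary}\label{cor:policy}
Fix $c\in(0,1/2)$. Consider instances with precedence constraints, $T=\infty$, and $1<\rho_j<N-1$ for all $j$. It is $\Sigma_2^p$-hard to find the first action of a feasible sequence with reward at least $N^{-c}J^*$. Hence, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no $N^{-c}$-optimal policy for these instances can be evaluated in polynomial time, even with an NP oracle.
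\end{corollary}

\begin{IEEEproof}
Take an instance with $N_0$ nodes from the proof of Theorem~\ref{thm:hard}, and let $\Theta$ be one more than its bound in \eqref{eq:length}. Raise each $v_0^j$ by $\Delta_{dec}^j$. The result is still below $1$, because $h_j-y_j>1$ in that construction.

Add two gate nodes $g$ and $g'$, each with initial health $2/5$, deterioration rate $2/5$ and repair rate $3/5$. Make $g$ an in-neighbor of the $N_0$ original nodes. Put $M=(2N_0)^{\lceil1/(1-2c)\rceil}$. Add a batch of $M^2$ followers that have all original nodes as in-neighbors, and a batch of $M$ followers that have $g'$ as in-neighbor. Both batches use ratio $2$. The new instance has polynomial size and $N\le4M^2$ nodes, and all its ratios lie in $(1,N-1)$.

The first action must target a gate. At time $1$ that gate is repaired, the other has failed, and the original nodes have their original health values. After $g'$, the best reward is $M+1$. After $g$, the best reward exceeds $M^2$ if all original nodes can be repaired, and it is at most $N_0$ otherwise. The wrong gate therefore yields at most a fraction $N_0/M\le M^{-2c}/2<N^{-c}$ of $J^*$. So the first action decides the original instance.
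\end{IEEEproof}

\section{Conclusions}
The number of repairs that an optimal sequence must have in progress is at most $\lceil\rho\rceil$, and this bound is attained. It gives the exact cost of limited concurrency when there are no precedence constraints, and it places the problem in NP when $\rho$ is bounded. The general problem is $\Sigma_2^p$-complete. Our reduction uses exponentially fine differences between the rates, so the complexity for data encoded in unary remains open. It would also be useful to find the analogue of Theorem~\ref{thm:width} for an entity that can target several nodes at once.

\section{Appendix}
We prove Theorem~\ref{thm:hard}. Membership in $\Sigma_2^p$ is part of Theorem~\ref{thm:upper}, so only hardness remains.

The constructed instance has total load slightly above one. The entity can complete a few repairs before all other nodes come close to failure, and its choice of these repairs represents the existential quantifier. The remaining nodes have total load barely below one and must be kept alive for an exponentially long period. Their demands drift against each other during this period, so the passage of time represents the universal quantifier. This use of drifting demands follows an idea of \cite{er}.

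\subsection{The source problem}
We use the following relative of the shortest implicant problems of \cite{umans}.

\begin{problem}[Selection]\label{prob:select}
Let $\psi$ be a CNF formula on $x_1,\ldots,x_p$ with three literals per clause (repetitions allowed), and let $1\le n\le p/2$. Is there a set $I\subseteq\{1,\ldots,2n\}$ with $|I|=n$ such that $\psi_I=\psi\wedge\bigwedge_{i\in I}x_i$ is unsatisfiable?
\end{problem}

\begin{lemma}
Problem~\ref{prob:select} is $\Sigma_2^p$-hard.
\end{lemma}

\begin{IEEEproof}
Given a Boolean formula $\varphi(x_1,\ldots,x_n,\mathbf z)$, it is $\Sigma_2^p$-hard to decide whether some assignment of $x_1,\ldots,x_n$ makes $\varphi$ false for all $\mathbf z$ \cite{stockmeyer}. Consider
\[
\bigvee_{i\le n}(\neg x_i\wedge\neg x_{n+i})\ \vee\ \Big(\varphi\wedge\bigwedge_{i\le n}(x_i\ne x_{n+i})\Big).
\]
Using auxiliary variables, convert this in the standard way into a formula $\psi$ of the required form whose satisfying assignments project exactly onto those of the displayed formula. If $I$ misses both $i$ and $n+i$ for some $i$, then $\psi_I$ is satisfiable. Otherwise $I$ contains exactly one index from each such pair. In that case $\psi_I$ is satisfiable if and only if $\varphi$ is satisfiable when $x_i$, for $i\le n$, is set to true exactly if $i\in I$.
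\end{IEEEproof}

From now on, $I$ denotes an $n$-element subset of $\{1,\ldots,2n\}$.

We encode assignments by real numbers. A \emph{test} is a triple $e=(a_e,\alpha_e,\beta_e)$ with $a_e\in\mathbb Z$. A real number $\theta$ \emph{passes $e$ with tolerance $\delta$} if
\[
a_e\theta\in[\alpha_e-\delta,\beta_e+\delta]+\mathbb Z .
\]
We form the following tests.
\begin{itemize}
\item For each $i\le p$, the tests $(4\cdot20^i,0,0)$ and $(20^i,0,\frac14)$.
\item For each clause, the test $(a,\frac{1-\nu}4,\frac{3-\nu}4)$. Here $\nu$ is the number of negated literals, and $a$ is the sum of $20^i$ over the literals $x_i$ and of $-20^i$ over the literals $\neg x_i$.
\item For each $i\le2n$, the \emph{selector test} $(20^i,\frac14,\frac14)$.
\end{itemize}
Let $q$ be the number of tests, and put $K=20^p$. Let $\mathcal T_I$ consist of all tests except the selector tests with $i\notin I$.

\begin{lemma}\label{lem:tests}
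If $\psi_I$ is satisfiable, then some multiple $\theta\in(0,1)$ of $1/(4K)$ passes all tests in $\mathcal T_I$ with tolerance $1/16$. If some real $\theta$ passes all tests in $\mathcal T_I$ with tolerance $1/8$, then $\psi_I$ is satisfiable.
\end{lemma}

\begin{IEEEproof}
Each $a_e$ is a signed sum of terms $20^i$. Given integers $x_i$, define the \emph{ideal value} of $e$ by replacing each term $20^i$ with $x_i/4$. For $x\in\{0,1\}^p$, a clause with $l$ true literals has ideal value $(l-\nu)/4$. This lies in $[\alpha_e,\beta_e]+\mathbb Z$ exactly when $l\ge1$.

Let $x$ satisfy $\psi_I$, and put $\theta=\frac14\sum_ix_i20^{-i}$. This is positive because $I\ne\emptyset$. Modulo one, $20^i\theta$ is within $1/76$ of $x_i/4$. So $a_e\theta$ is within $4/76<1/16$ of its ideal value modulo one, and for $e\in\mathcal T_I$ that value lies in $[\alpha_e,\beta_e]+\mathbb Z$.

Conversely, let $\theta$ pass all tests in $\mathcal T_I$ with tolerance $1/8$. The test $(4\cdot20^i,0,0)$ shows that, modulo one, $20^i\theta$ is within $1/32$ of $x_i/4$ for some $x_i\in\{0,1,2,3\}$. The ideal value of every other test in $\mathcal T_I$ is then within $1/8+3/32<1/4$ of $[\alpha_e,\beta_e]+\mathbb Z$. It lies in this set, since it and the endpoints are multiples of $1/4$. Thus $x\in\{0,1\}^p$, all clauses hold, and $x_i=1$ for $i\in I$.
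\end{IEEEproof}

\subsection{The construction}
Set
\begin{gather*}
F=(100q)^{\lceil1/c\rceil},\qquad N=F+2n,\qquad b=\frac F{F-1},\\
Q=2^NKF(F-1)^{2n},\qquad \epsilon=Q^{-3},\qquad \Lambda=Q^4,\\
\tau=\Lambda b^{2n}-\Lambda-1 .
\end{gather*}
Then $2n\le q\le F/100$, $b^{2n}\le2$ and $Q\ge100NKF$. Also, $\tau$ is an integer with $\tau\ge\Lambda/F$. Every node has the form
\begin{equation}\label{eq:nodes}
\lambda_j=\tfrac1F+\kappa_j\epsilon,\quad y_j=\lambda_j\tau+\eta_j,\quad h_j=y_j+\lambda_j\Lambda+\gamma_j .
\end{equation}
There are two nodes $e^+$ and $e^-$ for each test $e$, one \emph{slack node}, and $N-2q-1$ \emph{plain nodes}, with the following parameters.
\[
\begin{array}{c|cccc}
 & e^+ & e^- & \text{slack} & \text{plain}\\ \hline
\kappa_j & a_e & -a_e & -1/2 & 0\\
\eta_j & \frac{15}{16}+\alpha_e & \frac{15}{16}-\beta_e & 1/2 & 1
\end{array}
\]
The $4n$ nodes of the selector tests are the \emph{selector nodes}, and they have $\gamma_j=-1/(4N)$. All other nodes have $\gamma_j=6N$. We take $\mathcal E=\emptyset$ and $T=\infty$.

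Since $|\kappa_j|\le4K$, we have
\begin{equation}\label{eq:small}
F\epsilon\sum_j|\kappa_j|\le Q^{-2}.
\end{equation}
Moreover $\frac3{16}\le\eta_j\le\frac{19}{16}$ and $h_j-y_j>2N$. So \eqref{eq:back} defines valid nodes, and the instance can be written down in polynomial time. We will often use
\begin{equation}\label{eq:oneminus}
1-\lambda_j=b^{-1}(1-b\kappa_j\epsilon).
\end{equation}

By \eqref{eq:small}, $F-2<\rho_j<F$. Together with $N^c\ge100q\ge2n+2$, this gives property (i). The numbers $\lambda_j$, $1-\lambda_j$, $y_j$ and $h_j$ equal $1/F$, $1/b$, $\tau/F$ and $(\tau+\Lambda)/F$, respectively, up to relative errors of at most $2Q^{-2}$. Together with \eqref{eq:back} and $Q\ge2^N$, this gives property (ii).

Define $E_j(t)=\lfloor\lambda_jt-\eta_j\rfloor+1$, so that
\begin{equation}\label{eq:alive}
Y_j(\tau+t)>0\iff w_j(\tau+t)\ge E_j(t).
\end{equation}
Let $\mathcal R_I$ consist of the slack node, the plain nodes and the nodes of the tests in $\mathcal T_I$. This set has $F$ nodes and total load $1-\epsilon/2$.

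\begin{lemma}\label{lem:demand}
(a) If $\psi_I$ is satisfiable, then $\sum_{j\in\mathcal R_I}E_j(t^*)=t^*$ for some integer $t^*$ with $10NF\le t^*<1/\epsilon$.

(b) If $\psi_I$ is unsatisfiable, then $\sum_{j\in\mathcal R_I}\max(0,E_j(t))\le t-1$ for every integer $t\ge1$.
\end{lemma}

\begin{IEEEproof}
Write $t=Fs+r$ with $0\le r<F$. Put $\theta=\epsilon t$ and $\delta=r/F+1/16$. A plain node has $E_j(t)=s$. The slack node has $E_j(t)=s+g_0$, where $g_0=\lfloor r/F+(1-\theta)/2\rfloor\le1$. The two nodes of a test $e$ together contribute $2s+g_e$, where
\begin{align*}
g_e&=\lfloor a_e\theta-\alpha_e+\delta\rfloor+\lfloor\beta_e+\delta-a_e\theta\rfloor\\
&=\big\lfloor(\beta_e-\alpha_e+2\delta)-\{a_e\theta-\alpha_e+\delta\}\big\rfloor
\end{align*}
and braces denote the fractional part. Since $\beta_e-\alpha_e\le1/2$, we always have $g_e\le2$. If $\delta\le1/8$, then $g_e=0$ when $\theta$ passes $e$ with tolerance $\delta$, and $g_e=-1$ otherwise. In total,
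\begin{equation}\label{eq:total}
\sum_{j\in\mathcal R_I}E_j(t)=Fs+g_0+\sum_{e\in\mathcal T_I}g_e .
\end{equation}

(a) Take $\theta$ from Lemma~\ref{lem:tests} and put $t^*=\theta/\epsilon<1/\epsilon$. This is a positive multiple of $Q^3/(4K)$, so it is divisible by $F$ and is at least $10NF$. At $t=t^*$ we have $r=0$, $g_0=0$ and $g_e=0$ for all $e\in\mathcal T_I$. So \eqref{eq:total} equals $t^*$.

(b) If $t\le F/8$, then $\lambda_jt<3/16\le\eta_j$ for all $j$, and the sum is zero. If $F/8<t<F$, then $\lambda_jt<1$. So plain nodes contribute zero and other nodes contribute at most one, and the sum is at most $2q+1\le t-1$.

If $t\ge F$, then $\lambda_jt-\eta_j>-1$, so $E_j(t)\ge0$ for all $j$ and the sum is given by \eqref{eq:total}. For $r\ge2q+2$ it is at most $Fs+1+2q\le t-1$. For $r\le2q+1$ we have $r/F<1/16$, so $g_0\le0$ and $\delta\le1/8$. Then every $g_e$ is at most zero, and Lemma~\ref{lem:tests} gives $g_e=-1$ for some $e\in\mathcal T_I$. The sum is thus at most $Fs-1\le t-1$.
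\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{IEEEproof}
We show that all $N$ nodes can be repaired if and only if $\psi_I$ is unsatisfiable for some $I$.

\smallskip
\emph{From a set $I$ to a sequence.} Suppose $\psi_I$ is unsatisfiable. No node can fail by time $\tau+1$, because $y_j-\lambda_j(\tau+1)=\eta_j-\lambda_j>0$. We use this period to repair the $2n$ nodes outside $\mathcal R_I$.

Number their tests $l=0,\ldots,n-1$. For the $l$th test $e$, put
\[
z_0=\Lambda b^{2l},\qquad z_1=z_0b(1+ba_e\epsilon),\qquad z_2=z_0b^2 .
\]
These are increasing integers, since $\Lambda$ and $\Lambda\epsilon=Q$ are divisible by $(F-1)^{2n}$. Target $e^+$ during $[z_0-\Lambda,z_1-\Lambda)$ and $e^-$ during $[z_1-\Lambda,z_2-\Lambda)$. By \eqref{eq:nodes}, a selector node targeted exactly during $[z-\Lambda,\tilde z-\Lambda)$ satisfies
\[
Y_j(\tilde z-\Lambda)-h_j=(1-\lambda_j)\tilde z-z+\tfrac1{4N}.
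\]
By \eqref{eq:oneminus}, the right side equals $1/(4N)$ for $e^-$. For $e^+$ it equals
\[
\tfrac1{4N}-z_0b^2a_e^2\epsilon^2\ge\tfrac1{4N}-2K^2Q^{-2}>0 .
\]
So both nodes are repaired. The $2n$ intervals partition $[0,\tau+1)$.

Now regard time $\tau+1$ as time zero of an instance on $\mathcal R_I$, with $\eta_j-\lambda_j$ in place of $y_j$. Consider the plan in which every window is $[0,C)$. For $t<C$, the total demand is $\sum_j\max(0,E_j(t+1))$, which is at most $t$ by Lemma~\ref{lem:demand}(b). For $t\ge C$, it is at most $\sum_j(h_j+1)+(1-\epsilon/2)C$, which is at most $C$ when $C$ is large. The plan is then valid, and Lemma~\ref{lem:plan} shows that all of $\mathcal R_I$ can be repaired.

\smallskip
\emph{From a sequence to a set $I$.} Suppose that a sequence repairs all nodes. Relabel them so that $C_1<\cdots<C_N$. For $0\le l\le N$, define
\begin{align*}
W_l&=\sum_{j\le l}w_j(C_j),& L_l&=\sum_{j>l}\lambda_j,\\
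\Pi_l&=\prod_{j\le l}(1-\lambda_j),& \Gamma_l&=\sum_{j\le l}\Pi_{j-1}\gamma_j .
\end{align*}
Note that $\Gamma_l\ge-1/4$, and that $W_l\le C_l$ for $l\ge1$.

\emph{Step 1: two inequalities.} From $Y_l(C_l)\ge h_l$ and $C_l\ge W_l$ we get $W_l-W_{l-1}\ge\lambda_l(W_l+\Lambda)+\gamma_l$. Equivalently,
\[
(1-\lambda_l)(W_l+\Lambda)\ge W_{l-1}+\Lambda+\gamma_l .
\]
Multiplying by $\Pi_{l-1}$ and using induction gives
\begin{equation}\label{eq:work}
\Pi_l(W_l+\Lambda)\ge\Lambda+\Gamma_l .
\end{equation}
At time $C_l$ we have $Y_l\ge h_l$ and $Y_j>0$ for $j>l$. The nodes $j\ge l$ have by then received at most $C_l-W_{l-1}$ time-steps. Summing their values $Y_j(C_l)$ and using $\sum_j\eta_j\le2N$ gives
\begin{equation}\label{eq:budget}
h_l\le\tau-W_{l-1}-(L_{l-1}-1)(C_l-\tau)+2N .
\end{equation}

\emph{Step 2: the repair that brings the load below one.} Since $L_0>1$ and $L_N=0$, there is a least $k$ with $L_k<1$, and $k\ge1$. Put
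\[
\xi=(L_{k-1}-1)\max(0,C_k-\tau)\ge0 .
\]
We claim that
\[
\Pi_k(\tau+\Lambda)+2N\ge\Lambda+\Gamma_k+\Pi_{k-1}\xi .
\]
If $C_k\le\tau$, this follows from \eqref{eq:work}, because $W_k\le\tau$ and $\xi=0$. If $C_k>\tau$, then \eqref{eq:budget} and $h_k\ge\lambda_k(\tau+\Lambda)+\gamma_k$ give
\[
(1-\lambda_k)(\tau+\Lambda)+2N\ge W_{k-1}+\Lambda+\gamma_k+\xi .
\]
Multiplying by $\Pi_{k-1}\le1$ and applying \eqref{eq:work} with $l=k-1$ proves the claim. Since $\tau+\Lambda<b^{2n}\Lambda$, we obtain
\begin{equation}\label{eq:key}
\Lambda(1-b^{2n}\Pi_k)+\Gamma_k+\Pi_{k-1}\xi\le2N .
\end{equation}

\emph{Step 3: the first $k$ nodes are $n$ selector pairs.} Let $\kappa=\sum_{j\le k}\kappa_j$, which is a multiple of $1/2$. We have
\[
L_k=1+\frac{2n-k}F-\Big(\kappa+\frac12\Big)\epsilon<1 .
\]
By \eqref{eq:small}, this forces $k\ge2n$, and it forces $\kappa\ge0$ if $k=2n$. By \eqref{eq:oneminus} and $1-x\le e^{-x}$,
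\[
b^{2n}\Pi_k\le\exp\Big(-\frac{k-2n}F-b\kappa\epsilon\Big).
\]
If $k>2n$, or if $k=2n$ and $\kappa\ge1/2$, the exponent is at most $-\epsilon/2$. The first term of \eqref{eq:key} is then at least $\Lambda\epsilon/4=Q/4>2N+1$, which is impossible. Hence
\[
k=2n,\qquad\kappa=0,\qquad b^{2n}\Pi_k\le1 .
\]
It follows that $\Pi_l\ge1-2n/F\ge1/2$ for $l\le k$, and \eqref{eq:key} yields
\begin{equation}\label{eq:last}
\Gamma_k+\xi/2\le2N .
\end{equation}
A node $j\le k$ with $\gamma_j=6N$ would give $\Gamma_k\ge3N-1/4$, contrary to \eqref{eq:last}. So the first $k$ nodes are selector nodes. Their sum $\kappa=0$ has the form $\sum_i\sigma_i20^i$ with $\sigma_i\in\{-1,0,1\}$, so every $\sigma_i$ is zero. These nodes therefore form $n$ pairs $e^+,e^-$, and the remaining nodes form $\mathcal R_I$ for some $I$.

\emph{Step 4: $\psi_I$ is unsatisfiable.} By \eqref{eq:work},
\[
W_k+\Lambda\ge b^{2n}(\Lambda-\tfrac14)\ge\tau+\Lambda+\tfrac12 .
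\]
As $W_k$ and $\tau$ are integers, $W_k\ge\tau+1$. Next, \eqref{eq:last} gives $\xi\le5N$, and $L_{k-1}-1=\lambda_k-\epsilon/2\ge1/(2F)$. Hence $C_k\le\tau+10NF$. Finally, \eqref{eq:budget} with $l=k+1$ gives
\[
2N<h_{k+1}\le-1+\tfrac\epsilon2(C_{k+1}-\tau)+2N ,
\]
so $C_{k+1}>\tau+2/\epsilon$.

Suppose that $\psi_I$ is satisfiable, and take $t^*$ from Lemma~\ref{lem:demand}(a). Then $C_k\le\tau+t^*<C_{k+1}$. Before time $\tau+t^*$, the first $k$ nodes have received at least $\tau+1$ time-steps. Every node of $\mathcal R_I$ is repaired later, so by \eqref{eq:repair} and \eqref{eq:alive} these nodes have together received at least $t^*$ time-steps. Only $\tau+t^*$ time-steps have passed, which is a contradiction. Thus $\psi_I$ is unsatisfiable.
\end{IEEEproof}

\end{document}
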